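\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\op}{o_{\PP}(1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Equivalence for TV-Regularized Infinite-Width\\
ReLU Networks up to Quadratic Sample Size}
\author{Claude}
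\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study least squares with total variation regularization over infinite-width
shallow ReLU networks without biases, in dimension $d\to\infty$ and with
$d^{1+\varepsilon}\le n=O(d^2)$ samples. The inputs are standard Gaussian, the
label noise is Gaussian of fixed positive variance, and the regularization
parameter is a fixed positive multiple of $\sqrt{nd}$. The target is a network
of norm $O(\sqrt{n/d})$ with bounded mean and well-spread neurons, such as a
random network with about $n/d$ neurons. We prove that every global minimizer
has asymptotically the same training error, norm and law of prediction error as
the solution of a convex denoising problem in Gaussian white noise. Both layers
are trained, and nothing is assumed about the minimizer or its dual certificate.
It follows that the residual at a new sample is asymptotically Gaussian in the
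Wasserstein distance $\mathcal W_1$, and that generalized cross-validation
estimates the variance of this Gaussian consistently. We also show that for
$n\asymp d^2$ weak regularization leaves a non-vanishing prediction error, even
when the target is zero.
\end{abstract}

\section{Introduction}

A shallow ReLU network without biases is a finite sum of functions
$x\mapsto c\,\sigma(\ip wx)$, where $\sigma(t)=\max\{t,0\}$. By homogeneity the
weights $w$ may be taken on the unit sphere. Networks of all widths are then
described at once by signed measures $\mu$ on $\Sp$, through
\[
F_\mu(x)=\int_{\Sp}\sigma(\ip wx)\,d\mu(w).
\]
Given data $(x^j,y^j)_{j\le n}$, we consider the training problem
\begin{equation}\label{eq:intro}
\min_\mu\ \frac12\sum_{j=1}^n|F_\mu(x^j)-y^j|^2+\Lambda\|\mu\|_{\rm TV}.
\end{equation}
Every global minimizer of the square loss with weight decay, over networks of
width at least $n$, solves \eqref{eq:intro}; see \cite{Bach}.

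Del Grande, Brune and Carioni \cite{DBC} analyze \eqref{eq:intro} through its
dual certificate, which is linear on each region cut out by the hyperplanes
$\ip w{x^j}=0$. They show that all minimizers are finite networks (see also
\cite{DB}). Under non-degeneracy conditions, they also describe how the
minimizer reacts to label noise, for fixed inputs and as the noise and $\Lambda$
tend to zero.

This paper asks how the minimizer reacts to noise in the statistical regime.
The noise does not vanish, the dimension is large, and $n$ is comparable to the
number of parameters of the target. There are now exponentially many regions,
and we do not examine them one by one. We show instead that the piecewise linear
certificate can be traded for a Gaussian random field.

\subsection{Sharp asymptotics for trained networks: state of the art}

The classical guarantees for \eqref{eq:intro} are upper bounds based on
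Rademacher complexity \cite{Bach,EMW}. In our normalization they give an error
of order $\|\mu\|_{\rm TV}\sqrt{d/n}$. They therefore stop being informative at
norm $\sqrt{n/d}$. Up to logarithms, this is also the norm at which networks can
memorize random labels \cite{BELM}. Recovery of planted neurons is studied in
\cite{AS,WHCP}, in regimes where the error is zero or small.

For convex regression with \emph{Gaussian} features much more is known. The
estimator behaves like a denoiser applied to the signal plus Gaussian noise of a
self-consistent level \cite{BM,TOH,MM}, and its risk can be estimated from the
training residuals \cite{MM,Bellec}. Exact asymptotics have been transferred to
networks with a frozen first layer \cite{HL}, and to empirical risk minimization
over sets on which every predictor is approximately Gaussian \cite{MS,BaM}.

For networks with a trained first layer and $n\asymp d^2$, the closest result is
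due to Erba, Troiani, Zdeborov\'a and Krzakala \cite{Erba}; see also \cite{MBB}.
It concerns the \emph{quadratic} activation, for which weight decay reduces to
matrix sensing with a nuclear norm penalty. For other activations, Gaussian
equivalence serves as a working hypothesis. Barbier et al.\ \cite{Barbier} use it
in a replica analysis of Bayesian learning. Montanari and Urbani \cite{MU} study
training dynamics after replacing the residuals by Gaussian processes with the
same covariance. To our knowledge, the literature contains no proof of such a
replacement for the global minimizers of a ReLU network in this regime.

\subsection{Contributions of the paper}

We work under Assumption~\ref{ass}. Inputs and noise are Gaussian, the noise
variance $\nu^2>0$ is fixed, $d^{1+\varepsilon}\le n\le Ad^2$, and
$\Lambda=\lambda\sqrt{nd}$ with $\lambda>0$ fixed. The target $F_{\mu_*}$ has
norm $O(\sqrt{n/d})$, bounded mean and well-spread neurons. For $n\asymp d^2$
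this includes random teachers of width proportional to $d$.

Our main result, Theorem~\ref{thm:main}, compares \eqref{eq:intro} with
\begin{equation}\label{eq:intro2}
\min_\mu\ \frac12\Big(\sqrt{\nu^2+\|F_\mu-F_{\mu_*}\|_{L^2}^2}
-\frac{W(F_\mu-F_{\mu_*})}{\sqrt n}\Big)_+^2
+\lambda\sqrt{\frac dn}\,\|\mu\|_{\rm TV},
\end{equation}
where $W$ is white noise on $L^2$ of the input law. This problem contains no
data. Its solution denoises the target observed in white noise, with a TV
penalty (Remark~\ref{rem:blasso}). We prove that \eqref{eq:intro}, divided by
$n$, and \eqref{eq:intro2} have asymptotically the same optimal value, training
error and norm. They also agree on every $L^1$-Lipschitz functional of the error
$F_\mu-F_{\mu_*}$.

Two consequences do not require solving \eqref{eq:intro2}. First, the residual
at a new sample is asymptotically a centered Gaussian with variance
\[
\frac{n^{-1}|y-\hat y|^2}{(1-{\rm df}/n)^2},
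\qquad {\rm df}=\sum_j\frac{\partial\hat y^j}{\partial y^j},
\]
where $\hat y$ is the vector of fitted values (Corollary~\ref{cor:gcv}). Second,
if $n/d^2\to\alpha>0$, $\lambda\le\nu/6$ and the target has norm $o(\sqrt d)$,
then the $L^1$ prediction error is at least a constant times
$\nu\min\{\alpha,1/\alpha\}^{1/2}$ (Corollary~\ref{cor:over}).

The main obstacle is that the unknown in \eqref{eq:intro} ranges over networks
that are far from Gaussian. They are not excluded by their norm, so the
hypothesis of \cite{MS} fails. We use three ideas.
\begin{itemize}
\item Every network of norm $O(\sqrt{n/d})$ is nearly Gaussian
\emph{conditionally} on a suitable subspace of dimension $o(n/d)$. After
discretization, only $e^{o(n)}$ such subspaces are needed.
\item Conditional means and variances form a class of entropy $o(n)$. This yields
a conditional form of Gordon's min--max inequality, which bounds the training
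objective below at every near-minimizer.
\item The solution of \eqref{eq:intro2} is close to a network that favors no
subspace. We obtain this network by averaging solutions of rotated problems. At
such a network the conditional bound loses nothing to first order, so by
convexity it is sharp.
\end{itemize}
The limits of the result are listed in Remark~\ref{rem:limits}.

\section{Notations and preliminaries}

Let $\gamma=N(0,I_d)$. We write $|\cdot|$ for Euclidean norms, $\|\mu\|$ for the
TV norm, $\|\cdot\|_q$ for the norm of $L^q(\gamma)$, and
$\|h\|_n^2=n^{-1}\sum_jh(x^j)^2$. The mean of $h$ under $\gamma$ is $\gamma(h)$.
Set
\[
R=\sqrt{n/d},\qquad \ell=\log d,\qquad \Sigma(\mu)=\int ww^\top\,d|\mu|(w).
\]
We use without further reference the Gaussian Poincar\'e, concentration and
isoperimetric inequalities, the Sudakov--Fernique and Dudley bounds, and the
Hoeffding and Vapnik--Chervonenkis inequalities \cite{BLM}.

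\subsection{The training problem and the white noise problem}

\begin{assumption}\label{ass}
The numbers $\varepsilon,\nu,\lambda>0$ and $A\ge1$ are fixed, and $d\to\infty$.
\begin{itemize}
\item[(A1)] $d^{1+\varepsilon}\le n\le Ad^2$.
\item[(A2)] $y^j=F_{\mu_*}(x^j)+\zeta^j$, where the $x^j\sim\gamma$ and
$\zeta^j\sim N(0,\nu^2)$ are independent.
\item[(A3)] The teacher $\mu_*$ is deterministic, with $\|\mu_*\|\le AR$,
$\Sigma(\mu_*)\preceq(A/R)I$ and $|\mu_*(\Sp)|\le A$.
\end{itemize}
\end{assumption}

For example, (A3) holds with high probability for
$\mu_*=k^{-1/2}\sum_{i\le k}c_i\delta_{w_i}$, where $k\asymp n/d$, the $w_i$ are
independent and uniform, $|c_i|\le1$ and $\sum_ic_i=O(\sqrt k)$.

Constants $c,C$ depend only on $\varepsilon,\nu,\lambda,A$. Inequalities are
asserted for large $d$, and ``w.h.p.'' means with probability tending to one.

Put $h_\mu=F_\mu-F_{\mu_*}$ and $P(\mu)=\lambda\|\mu\|/R$. Let
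$r(\mu)=(h_\mu(x^j)-\zeta^j)_{j\le n}$ be the vector of residuals. Problem
\eqref{eq:intro} with $\Lambda=\lambda\sqrt{nd}$ is the minimization of
\begin{equation}\label{eq:train}
\widehat L(\mu)=\tfrac12\hat a(\mu)^2+P(\mu),\qquad \hat a(\mu)=|r(\mu)|/\sqrt n.
\end{equation}
Let $W$ be an isonormal process on $L^2(\gamma)$, independent of the data. We
take a continuous version of the field $G(w)=W(\sigma(\ip w\cdot))$, and set
$W(F_\pi)=\int G\,d\pi$ for every signed measure $\pi$. Write
\[
N(h)=\sqrt{\nu^2+\|h\|_2^2},\qquad g(\mu)=W(h_\mu)/\sqrt n.
\]
The \emph{white noise problem} \eqref{eq:intro2} is the minimization of the
convex functional
\begin{equation}\label{eq:white}
\widetilde L(\mu)=\tfrac12\tilde a(\mu)^2+P(\mu),\qquad
\tilde a(\mu)=\big(N(h_\mu)-g(\mu)\big)_+.
\end{equation}
Both minima are attained, by weak* compactness. A \emph{near-minimizer} is a
random measure whose objective exceeds the minimum by $\op$.

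Let $\cX$ be the event on which
\[
\textstyle\sum_jx^j(x^j)^\top\preceq9nI,\qquad \max_j|x^j|\le2\sqrt d,\qquad
\max_j|\zeta^j|\le\ell,\qquad|\zeta|^2\le2\nu^2n,
\]
and the empirical and Gaussian measures of every affine slab differ by at most
$C/R$. Let $\cG$ be the event on which
\[
\sup|G|\le2\sqrt d,\qquad|W(F_{\mu_*})|\le\ell,\qquad
\sup_{|w-w'|\le d^{-10}}|G(w)-G(w')|\le1.
\]
By (A3) and Cauchy--Schwarz, $F_{\mu_*}$ is $A$-Lipschitz with bounded mean, so
$\|F_{\mu_*}\|_2\le C$. Hence both events hold w.h.p. On $\cG$ we have
$|W(F_\pi)|/\sqrt n\le2\|\pi\|/R$ for all $\pi$.

Set $B=A+(\nu^2+1)/\lambda$. Comparing with $\mu_*$ shows that on these events
\begin{equation}\label{eq:apriori}
\begin{aligned}
\widehat L(\mu)\le\min\widehat L+1&\ \Longrightarrow\
\|\mu\|\le BR,\quad\|h_\mu\|_n\le B',\\
\widetilde L(\mu)\le\min\widetilde L+1&\ \Longrightarrow\
\|\mu\|\le BR,\quad\|h_\mu\|_2\le B',
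\end{aligned}
\end{equation}
for a constant $B'$. Finally, we fix
\[
M=\lceil\ell R^2\rceil,\qquad K_0=\ell^{36},\qquad K=\ell^{240}.
\]
By (A1), any fixed power of $\ell$ is negligible against any positive power of $R$.

\subsection{Discretization}

Let $\cN$ be the set of measures $(t/M)\sum_{i\le M}\pm\delta_{w_i}$, where
$t\in[0,BR]\cap d^{-10}\mathbb Z$ and the $w_i$ lie in a fixed minimal
$d^{-10}$-net of $\Sp$. Then $\log|\cN|\le Cn\ell^2$. The next lemma is Maurey's
sampling argument.

\begin{lemma}\label{lem:maurey}
If $\|\mu\|\le BR$, there is $\mu'\in\cN$ with $\|\mu'\|\le\|\mu\|$,
\[
\|F_{\mu'-\mu}\|_2\le C\ell^{-1/2}\qquad\text{and}\qquad
\|\Sigma(\mu')\|_{\rm op}\le C\big(\|\Sigma(\mu)\|_{\rm op}+1/R\big).
\]
On $\cX$ we may also require $\|F_{\mu'-\mu}\|_n\le C\ell^{-1/2}$. On $\cG$ we
may also require $|g(\mu')-g(\mu)|\le C\ell^{-1/2}$.
\end{lemma}

\begin{proof}
Draw $M$ independent points from $|\mu|/\|\mu\|$, and give each the mass
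$\|\mu\|/M$ with its sign. Each of the three errors has second moment at most
$CR^2/M\le C/\ell$. For independent positive semidefinite $d\times d$ matrices
$Y_i$ of norm at most $L$, the matrix Chernoff bound
\cite[Theorem 5.1.1]{Tropp} gives
$\E\|\sum Y_i\|_{\rm op}\le2\|\sum\E Y_i\|_{\rm op}+L\log d$. Here $L=BR/M$, so
$L\log d\le B/R$. By Markov's inequality, one draw satisfies all the bounds. Move
its points to the net and round its total mass down.
\end{proof}

\begin{lemma}\label{lem:templates}
For $\kappa\in\{K_0,K\}$ there is a family $\mathcal S_\kappa$ of positive
semidefinite matrices, of rank at most $BR^2/\kappa$ and trace at most $BR$, with
$\log|\mathcal S_\kappa|\le Cn\ell/\kappa$ and the following property. If
$\|\mu\|\le BR$, then $\Sigma(\mu)\preceq S+(2\kappa/R)I$ for some
$S\in\mathcal S_\kappa$.
\end{lemma}

\begin{proof}
The trace of $\Sigma(\mu)$ is at most $BR$, so at most $BR^2/\kappa$ of its
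eigenvalues exceed $\kappa/R$. It suffices to approximate this part of
$\Sigma(\mu)$ within $1/R$ in operator norm. Matrices of this rank and trace have
a $(1/R)$-net whose log-cardinality is at most
$Cd\ell R^2/\kappa=Cn\ell/\kappa$.
\end{proof}

\subsection{An approximate min--max inequality}

Let $Z,Z'$ be independent standard Gaussian vectors and
$Z_t=tZ+\sqrt{1-t^2}Z'$. For Lipschitz functions $f,f'$ put
\[
\Gamma(f,f')=\int_0^1\ip{\nabla f(Z_t)}{\nabla f'(Z)}\,dt.
\]
The Gaussian covariance identity reads ${\rm Cov}(f(Z),f'(Z))=\E\Gamma(f,f')$.
The next lemma is a version of Gordon's inequality \cite{Gordon}, of the kind
developed in \cite{NPV,PT}. We include its short proof.

\begin{lemma}\label{lem:gordon}
Let $\mathcal I$ be a finite set partitioned into rows. For $i\in\mathcal I$ let
$b_i\in\R$, and let $\xi_i$ be a centered Lipschitz function of $Z$. Let
$(\eta_i)$ be a centered Gaussian vector. Suppose that
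\begin{itemize}
\item[(a)] $\E(\xi_i-\xi_k)^2=\E(\eta_i-\eta_k)^2$ for $i,k$ in the same row;
\item[(b)] $\E(\xi_i-\xi_k)^2\le\E(\eta_i-\eta_k)^2+\Delta$ for $i,k$ in different rows;
\item[(c)] $\E\max_{i,k}|\Gamma(\xi_i-\xi_k,\xi_i-\xi_k)-\E(\xi_i-\xi_k)^2|\le\Delta$.
\end{itemize}
Then, with the minimum taken over rows and the maximum within a row,
\[
\E\min\max(b_i+\xi_i)\ge\E\min\max(b_i+\eta_i)-C\sqrt{\Delta\log|\mathcal I|}.
\]
\end{lemma}

\begin{proof}
For $\beta>0$, the function
$H(v)=-\beta^{-1}\log\sum_{\rm rows}(\sum_{i\in{\rm row}}e^{\beta v_i})^{-1}$
differs from $\min\max v_i$ by at most $\beta^{-1}\log|\mathcal I|$. Direct
differentiation gives $\sum_k\partial_{ik}H=0$ and
$\sum_{i,k}|\partial_{ik}H|\le4\beta$. Also $\partial_{ik}H\ge0$ when $i,k$ lie in
different rows. Take $\eta$ independent of $(Z,Z')$, and let
$\varphi(u)=\E H(b+\sqrt u\,\xi+\sqrt{1-u}\,\eta)$. By the covariance identity and
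$\sum_k\partial_{ik}H=0$,
\[
\varphi'(u)=-\frac14\sum_{i,k}\E\Big[\partial_{ik}H\cdot
\big(\Gamma(\xi_i-\xi_k,\xi_i-\xi_k)-\E(\eta_i-\eta_k)^2\big)\Big]\ge-2\beta\Delta.
\]
Integrate over $u\in(0,1)$ and optimize in $\beta$.
\end{proof}

\section{Spread measures and the white noise problem}

In this section and in Sections~\ref{sec:upper}--\ref{sec:lower} we assume that
the teacher is \emph{reduced}. This means that it is symmetric under $w\mapsto-w$
and has at most $2M$ atoms. The assumption is removed in the proof of
Theorem~\ref{thm:main}. Lemma~\ref{lem:growth} does not use it.

\subsection{Networks that are spread outside a subspace}

Given a subspace $U\subset\R^d$, let $\Pi$ be the orthogonal projection onto
$U^\perp$. We write $x=u+z$ with $u\in U$ and $z\in U^\perp$. Let $m_h(u)$ and
$s_h(u)$ be the mean and standard deviation of $h(u+z)$, for $z$ standard
Gaussian in $U^\perp$.

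\begin{definition}
A network $h=F_\pi$ is \emph{$\kappa$-spread outside $U$} if $\|\pi\|\le2BR$ and
$\Pi\Sigma(\pi)\Pi\preceq(\kappa/R)I$. When $U=\{0\}$ we call it
\emph{$\kappa$-spread}.
\end{definition}

For such a network and any function $\psi$ on the sphere, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Big|\int\psi(w)\,\Pi w\,d\pi\Big|^2\le\frac\kappa R\int\psi^2\,d|\pi|.
\end{equation}
The gradient $\Pi\nabla h(x)=\int\mathbf 1\{\ip wx>0\}\Pi w\,d\pi$ is
discontinuous, so we smooth it. For $\vartheta>0$ put
\begin{align*}
V(x)&=\int\min\Big\{\frac{\sigma(\ip wx)}\vartheta,1\Big\}\Pi w\,d\pi,\\
\Theta(x)^2&=\frac\kappa R\int\min\Big\{\Big(2-\frac{|\ip wx|}\vartheta\Big)_+,1\Big\}^2d|\pi|.
\end{align*}
From \eqref{eq:cs} and the definition we obtain
\begin{equation}\label{eq:smooth}
\begin{gathered}
|\Pi\nabla h|+|V|\le C\sqrt\kappa,\qquad|\Pi\nabla h-V|\le\Theta,\qquad
\Theta(x)^2\le\frac\kappa R\,|\pi|\{w:|\ip wx|\le2\vartheta\},\\
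V\text{ and }\Theta\text{ are $\kappa/(R\vartheta)$-Lipschitz in }z.
\end{gathered}
\end{equation}

An even spread network hardly depends on any small set of directions.

\begin{lemma}\label{lem:stable}
Let $h$ be even and $\kappa$-spread, with $\kappa\ge1$. For every subspace $U$ of
dimension $k\ge1$,
\[
\|h-\E[h\,|\,\Pi x]\|_2^2\le C\kappa^2(k/R^2)^{1/3}.
\]
The same bound holds for $\|h-h\circ O\|_2^2$ if $O$ is orthogonal and fixes
$U^\perp$ pointwise.
\end{lemma}

\begin{proof}
By the Poincar\'e inequality in $U$, the left side is at most
$\E|(I-\Pi)\nabla h|^2$. Since $h$ is even, $\E\nabla h=0$. Use \eqref{eq:smooth}
for the subspace $\{0\}$, and apply the Poincar\'e inequality to the $k$
coordinates of $V$ in $U$. This gives
\[
\E|(I-\Pi)\nabla h|^2\le2k\Big(\frac\kappa{R\vartheta}\Big)^2+2\E\Theta^2
\le\frac{2k\kappa^2}{R^2\vartheta^2}+C\kappa\vartheta.
\]
Take $\vartheta=(k/R^2)^{1/3}$. The last claim follows because $\E[h|\Pi x]$ is
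invariant under $O$.
\end{proof}

Next we quantify conditional Gaussianity. Call $(u_1,\dots,u_n)\in U^n$
\emph{regular} if $\max_j|u_j|\le2\sqrt d$ and
\[
\frac1n\sum_j\PP_z\big(|\ip w{u_j+z}|\le2R^{-1/2}\big)\le3R^{-1/2}
\qquad\text{for all }w\in\Sp.
\]
On $\cX$, the projections of the inputs onto \emph{every} subspace $U$ are
regular. Indeed, for fixed $z$ the event above says that $x^j$ lies in an affine
slab, and we may average the slab bound over $z$. For $U=\{0\}$ regularity is
automatic.

\begin{lemma}\label{lem:stein}
Consider at most $e^{Cn\ell^2}$ tuples $(U,(u_j),h,h')$, where $(u_j)$ is regular
and $h,h'$ are $4K$-spread outside $U$. For each tuple let
$\Gamma_j=\Gamma(h(u_j+\cdot),h'(u_j+\cdot))$, evaluated at Gaussian pairs
$(z_j,z_j')$ in $U^\perp$ that are independent over $j$. Then
\[
\E\max\sum_{j=1}^n|\Gamma_j-\E\Gamma_j|\le nR^{-1/5},
\]
where the maximum is over the tuples. Moreover, uniformly over $4K$-spread $h$
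with $\gamma(h)=0$, the law of $h$ under $\gamma$ is within $\mathcal W_1$-distance
$o(1)$ of $N(0,\|h\|_2^2)$.
\end{lemma}

\begin{proof}
Take $\vartheta=R^{-1/2}$. Define $\Gamma_j^V$ like $\Gamma_j$, with the gradients
replaced by $V$ and $V'$. By \eqref{eq:smooth},
\[
|\Gamma_j-\Gamma_j^V|\le D_j:=C\sqrt K\Big(\int_0^1\Theta(u_j+z_{j,t})\,dt
+\Theta'(u_j+z_j)\Big).
\]
The sum in the statement is thus at most
$Y=\sum_j(|\Gamma_j^V-\E\Gamma_j^V|+D_j+\E D_j)$. Both $\Gamma_j^V$ and $D_j$ are
$L$-Lipschitz in $(z_j,z_j')$, with $L=CK^{3/2}R^{-1/2}$. The Poincar\'e
inequality and regularity give $\E Y\le nL+CnKR^{-1/4}$. Since $Y$ is
$2L\sqrt n$-Lipschitz, taking the maximum over the tuples adds at most $CLn\ell$
to the expectation. This proves the first claim.

For the second, put $v=\|h\|_2^2$. Stein's method bounds the distance by
$v^{-1/2}\E|\Gamma(h,h)-v|$; see \cite{Chatterjee} and \cite[Chapter 5]{NP}. This
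is at most $v^{-1/2}R^{-1/5}$ by the first claim. The distance is also at most
$2\sqrt v$, and the smaller of the two bounds tends to zero.
\end{proof}

The net $\cN$ has entropy larger than $n$. Conditional means and standard
deviations have much smaller entropy.

\begin{lemma}\label{lem:cover}
Let $\dim U\le BR^2/K$. There is a set $\mathcal E_U$ of pairs of functions on
$U$, with $\log|\mathcal E_U|\le Cn\ell^2/K$, having the following property. Let
$h$ be $4K$-spread outside $U$ with at most $3M$ neurons, and let $Q$ be a
probability measure on $U$ with $\int|u|^2dQ\le4d$. Then some
$(\bar m,\bar s)\in\mathcal E_U$ satisfies
\[
\|m_h-\bar m\|_{L^2(Q)}+\|s_h-\bar s\|_{L^2(Q)}\le1/K.
\]
\end{lemma}

\begin{proof}
Let $q=\lceil K^7\rceil$. Draw independent standard Gaussian vectors
$z_t,z_t'\in U^\perp$ for $t\le q$, and put
\[
\bar m(u)=\frac1q\sum_th(u+z_t),\qquad
\bar s(u)^2=\frac1{2q}\sum_t\big(h(u+z_t)-h(u+z_t')\big)^2.
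\]
The function $h(u+\cdot)$ is $C\sqrt K$-Lipschitz. Hence, for every $u$,
\[
\E|\bar m-m_h|^2\le CK/q,\qquad
\E|\bar s-s_h|^2\le\E|\bar s^2-s_h^2|\le CK/\sqrt q.
\]
Some draw therefore has total $L^2(Q)$ error at most $1/(2K)$ and
$|z_t|,|z_t'|\le2\sqrt d$ for all $t$.

Write $h=\sum_ic_i\sigma(\ip{w_i}\cdot)$. The pair $(\bar m,\bar s)$ depends only
on the $c_i$, the projections of the $w_i$ onto $U$, and the numbers
$\ip{w_i}{z_t}$ and $\ip{w_i}{z_t'}$. These are at most $3M(1+\dim U+2q)$ reals,
each bounded by $C\sqrt d$. Rounding them to $d^{-10}\mathbb Z$ changes $\bar m$
and $\bar s$ by at most $d^{-5}(1+|u|)$. Let $\mathcal E_U$ consist of all pairs
with rounded parameters. Then
$\log|\mathcal E_U|\le C\ell^2R^2(R^2/K+K^7)\le Cn\ell^2/K$, because $R^2\le Ad$.
\end{proof}

\subsection{Optimality conditions and a spread near-minimizer}

Let $\tilde\mu$ minimize $\widetilde L$, and write
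\[
\tilde h=h_{\tilde\mu},\qquad\tau=N(\tilde h),\qquad a=\tilde a(\tilde\mu),
\qquad\Phi=\widetilde L(\tilde\mu).
\]
The tangent to $N$ at $h'$ is $T_{h'}(h)=(\nu^2+\ip h{h'})/N(h')$. Let
$\omega(t)=t^2/(1+t)$, which is convex, increasing and $1$-Lipschitz on
$[0,\infty)$. The Hessian of $N$ is at least $\nu^2/N^3$. Using this for
$\|h-h'\|_2\le1$, and convexity beyond, we find $c_1>0$ such that
\begin{equation}\label{eq:bregman}
N(h)\ge T_{h'}(h)+c_1\,\omega(\|h-h'\|_2)\qquad\text{whenever }\|h'\|_2\le B'+1.
\end{equation}
This inequality holds in any Hilbert space.

\begin{lemma}\label{lem:growth}
On $\cG$ we have $c\le a\le C$, and every $\mu$ satisfies
\begin{gather}
a\big(T_{\tilde h}(h_\mu)-g(\mu)\big)-\tfrac12a^2+P(\mu)\ge\Phi,\label{eq:opt}\\
\widetilde L(\mu)\ge\Phi+\tfrac12(\tilde a(\mu)-a)^2
+ac_1\,\omega(\|h_\mu-\tilde h\|_2).\label{eq:growth}
\end{gather}
Equality holds in \eqref{eq:opt} at $\tilde\mu$. Let $\Psi$ be a deterministic
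functional that is $1$-Lipschitz for $\|\cdot\|_2$. Then $\Phi$, $a$, $\tau$ and
$\Psi(\tilde h)$ differ by $\op$ from their medians $\Phi_d$, $a_d$, $\tau_d$ and
$\Psi_d$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:opt} is the first-order optimality condition at $\tilde\mu$.
To obtain \eqref{eq:growth}, combine it with \eqref{eq:bregman} and
\[
\tfrac12\tilde a(\mu)^2\ge\tfrac12(\tilde a(\mu)-a)^2
+a\big(N(h_\mu)-g(\mu)\big)-\tfrac12a^2.
\]
Comparing \eqref{eq:opt} at $0$ and at $\tilde\mu$ gives
$P(\tilde\mu)\le a(\|F_{\tilde\mu}\|_2+2B)\le Ca$. Hence
$g(\tilde\mu)\le Ca+\ell/\sqrt n$. Since $a\ge\nu-g(\tilde\mu)$, we get $a\ge c$.
The bound $a\le C$ follows from $\Phi\le\widetilde L(\mu_*)$.

Now take two realizations in $\cG$ at Cameron--Martin distance at most $t$, with
$t$ fixed. Their values of $g(\mu)$ differ by at most $t\|h_\mu\|_2/\sqrt n$. By
\eqref{eq:apriori}, the minimizer for one is within $o(1)$ of optimal for the
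other. By \eqref{eq:growth}, each of the four statistics differs by $o(1)$ between
the two realizations. Gaussian isoperimetry says that any two events of
probability at least $\delta$ contain realizations at distance at most
$t(\delta)$. This gives the concentration.
\end{proof}

\begin{remark}\label{rem:blasso}
Condition \eqref{eq:opt} also says that $\tilde\mu$ minimizes
$\frac12\|h_\mu\|_2^2-\tau g(\mu)+(\tau/a)P(\mu)$. This is TV-regularized
denoising of the observation $F_{\mu_*}+(\tau/\sqrt n)W$, with the
self-consistent noise level $\tau^2=\nu^2+\|\tilde h\|_2^2$. Its dual
certificate is
\[
w\longmapsto\frac a\lambda\Big(\frac{G(w)}{\sqrt d}
-\frac R\tau\,\ip{\tilde h}{\sigma(\ip w\cdot)}\Big).
\]
\end{remark}

\begin{proposition}\label{prop:spread}
W.h.p.\ there is a symmetric measure $\mu^\circ$ with
\[
\Sigma(\mu^\circ)\preceq(4K_0/R)I,\qquad\gamma(h_{\mu^\circ})=0,\qquad
\widetilde L(\mu^\circ)\le\Phi+C\ell^{-6}.
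\]
In particular, $h^\circ=h_{\mu^\circ}$ is even and $5K_0$-spread, and
$\|h^\circ-\tilde h\|_2\le C\ell^{-3}$.
\end{proposition}

\begin{proof}
\emph{Step 1: one deterministic constraint is nearly optimal.} For
$S\in\mathcal S_{K_0}$ let
\[
\cC_S=\{\mu:\|\mu\|\le BR,\ \|h_\mu\|_2\le B',\ \Sigma(\mu)\preceq S+(2K_0/R)I\},
\qquad Y_S=\min_{\cC_S}\widetilde L^{1/2}.
\]
Each $\cC_S$ contains $\mu_*$, and on $\cG$ we have $\min_SY_S=\sqrt\Phi$. Each
$Y_S$ is $B'/\sqrt n$-Lipschitz for the Cameron--Martin norm. A union bound gives
$\max_S|Y_S-\E Y_S|\le C\sqrt{\ell/K_0}\le\ell^{-6}$ w.h.p. If $S_0$ minimizes
$\E Y_S$, it follows that $\E Y_{S_0}\le\sqrt\Phi+\ell^{-6}$ w.h.p.

\emph{Step 2: rotation.} Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of
$S_0$ whose first $k\le BR^2/K_0$ vectors span its range. For $1\le i\le d$,
choose a permutation $O_i$ of this basis that sends $e_j$ to $e_{j+i}$ for
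$j\le k$, with indices modulo $d$, and moves at most $2k$ vectors. Then
\[
\frac1d\sum_iO_iS_0O_i^\top=\frac{\operatorname{tr}S_0}d\,I\preceq\frac{AB}R\,I.
\]
Consider the minimum of $\widetilde L^{1/2}$ when both the teacher and the set
$\cC_{S_0}$ are pushed forward by $O_i$, while $W$ is unchanged. It has the law
of $Y_{S_0}$. W.h.p.\ all these $d$ minima are therefore at most
$\sqrt\Phi+2\ell^{-6}$. Let $\mu_i$ be the corresponding minimizers.

By Lemma~\ref{lem:stable}, the function $v_i=F_{\mu_*}\circ O_i^{-1}-F_{\mu_*}$
satisfies $\|v_i\|_2\le CK_0^{-1/6}=C\ell^{-6}$. Restoring the original teacher
changes $\widetilde L^{1/2}$ by at most $\|v_i\|_2+|W(v_i)|/\sqrt n$. Thus
$\widetilde L(\mu_i)\le\Phi+C\ell^{-6}$ for all $i$, w.h.p.

\emph{Step 3: averaging.} Let $\bar\mu=d^{-1}\sum_i\mu_i$. By convexity,
$\widetilde L(\bar\mu)\le\Phi+C\ell^{-6}$. Also
$\Sigma(\bar\mu)\preceq d^{-1}\sum_i\Sigma(\mu_i)\preceq(3K_0/R)I$.

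Symmetrize $\bar\mu$. This removes from $h_{\bar\mu}$ its odd part, which is a
linear function $\ip vx$ with $|v|\le B'$. It does not increase $N$, $P$ or
$\Sigma$, and it changes $g$ by at most $C/R$. Finally, subtract the bounded
multiple of the uniform probability measure that makes the error centered. The
network of the uniform measure is $d^{-1/2}$-Lipschitz. This last step thus
increases $N$ by at most $C/\sqrt d$, changes $g$ and $P$ by at most $C/R$, and
adds at most $(C/d)I$ to $\Sigma$. The resulting measure is $\mu^\circ$. The
distance from $h^\circ$ to $\tilde h$ is bounded by \eqref{eq:growth}.
\end{proof}

\section{Equivalence of the two problems}

\subsection{Upper bound on the training objective}\label{sec:upper}

\begin{proposition}\label{prop:upper}
We have $\min\widehat L\le\Phi_d+\op$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$, put $\tau'=\tau_d+\delta$, and consider the deterministic,
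convex and weak* compact set
\[
\cC=\{\mu:\|\mu\|\le BR,\ \Sigma(\mu)\preceq(K/R)I,\ N(h_\mu)\le\tau',\
|\gamma(h_\mu)|\le\delta\}.
\]
Apply Lemma~\ref{lem:maurey} to $\mu^\circ$. By Lemma~\ref{lem:growth}, w.h.p.\
this gives $\mu'\in\cN\cap\cC$ with
\begin{equation}\label{eq:competitor}
g(\mu')\ge\tau_d-a_d-\delta,\qquad P(\mu')\le\Phi_d-\tfrac12a_d^2+\delta.
\end{equation}

\emph{Step 1: the residuals are bounded.} Let $\bar\mu$ minimize $\widehat L$ over
$\cC$. Let $\bar\mu_j$ minimize over $\cC$ the same objective with the $j$th
squared residual deleted, chosen independently of the $j$th sample. Adding the
two minimality inequalities gives $|r_j(\bar\mu)|\le|r_j(\bar\mu_j)|$. For
$\mu\in\cC$, the function $h_\mu$ is $C\sqrt K$-Lipschitz with mean at most $1$ in
absolute value. Hence $\max_j|r_j(\bar\mu)|\le K$ w.h.p.

By first-order optimality, $\widehat L(\bar\mu)$ is the minimum over $\cC$ of
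\[
n^{-1}\big(\ip p{r(\mu)}-\tfrac12|p|^2\big)+P(\mu)
\]
for $p=r(\bar\mu)$. Round $p$ to the grid
$\mathcal P=([-K,K]\cap d^{-10}\mathbb Z)^n$. W.h.p.\ we obtain
\[
\min\widehat L\le J+o(1),\qquad
J=\max_{p\in\mathcal P}\min_{\mu\in\cN\cap\cC}\frac{b_{p,\mu}+\xi_{p,\mu}}n,
\]
where
\[
\xi_{p,\mu}=\sum_jp_j\big(r_j(\mu)-\gamma(h_\mu)\big),\qquad
b_{p,\mu}=\gamma(h_\mu)\sum_jp_j-\tfrac12|p|^2+nP(\mu).
\]

\emph{Step 2: comparison.} Let $(e_0,e)\in\R\times\R^n$ be standard Gaussian and
independent of $W$. Put
\[
\eta_{p,\mu}=\tau'\ip pe+|p|\big(\nu e_0-W(h_\mu-\gamma(h_\mu))\big).
\]
Given two indices, let $\varrho=\nu^2+{\rm Cov}_\gamma(h_{\mu_1},h_{\mu_2})$, so
that $\varrho\le\tau'^2$. Then
\[
\E(\eta_{p,\mu_1}-\eta_{p',\mu_2})^2-\E(\xi_{p,\mu_1}-\xi_{p',\mu_2})^2
=\tau'^2|p-p'|^2-2\varrho\big(|p||p'|-\ip p{p'}\big).
\]
This is nonnegative, and it vanishes when $p=p'$. Take the values of $p$ as rows,
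and add a row with a single entry $\xi=\eta=0$, $b=n\Phi_d$. By
Lemma~\ref{lem:stein} with $U=\{0\}$, condition (c) of Lemma~\ref{lem:gordon}
holds with $\Delta=4K^2nR^{-1/5}$. The index set has log-cardinality at most
$Cn\ell^2$. Applying Lemma~\ref{lem:gordon} to $-b,-\xi,-\eta$ yields
\[
\E(J-\Phi_d)_+\le\E(J'-\Phi_d)_++o(1),
\]
where $J'$ is $J$ with $\eta$ in place of $\xi$.

In $J'$ choose $\mu=\mu'$ and write $t=|p|/\sqrt n$. By \eqref{eq:competitor},
w.h.p.
\[
J'\le\max_{t\ge0}\big\{t(a_d+4\delta)-\tfrac12t^2\big\}+P(\mu')\le\Phi_d+C\delta.
\]
Moreover, $(J')_+$ has bounded second moment, because $|e|/\sqrt n$ and
$\sup|G|/\sqrt d$ have bounded fourth moments. Hence
$\E(J-\Phi_d)_+\le C\delta+o(1)$. Markov's inequality concludes the proof, since
$\delta$ is arbitrary.
\end{proof}

\subsection{Lower bound by conditioning}\label{sec:lower}

Let $\mathcal U$ be the set of ranges of the matrices in $\mathcal S_K$. For
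$U\in\mathcal U$ define
\begin{gather*}
\cN_U=\{\mu\in\cN:\|h_\mu\|_2\le\ell^2,\ \Pi\Sigma(\mu)\Pi\preceq(2K/R)I\},\\
N_U(h)=\E_u\sqrt{\nu^2+m_h(u)^2+s_h(u)^2},
\end{gather*}
where $u$ is standard Gaussian in $U$. By Lemma~\ref{lem:templates}, every
$\mu\in\cN$ with $\|h_\mu\|_2\le\ell^2$ lies in some $\cN_U$. For
$\mu,\mu'\in\cN_U$, both $h_\mu$ and $h_\mu-h_{\mu'}$ are $4K$-spread outside $U$
and have at most $3M$ neurons.

\begin{proposition}\label{prop:lower}
Let $b:\cN\to[-C,C]$ be deterministic. If
\[
\min_{U\in\mathcal U}\min_{\mu\in\cN_U}\big[N_U(h_\mu)-g(\mu)+b(\mu)\big]\ge-\op,
\]
then $\min_{U\in\mathcal U}\min_{\mu\in\cN_U}[\hat a(\mu)+b(\mu)]\ge-\op$.
\end{proposition}

\begin{proof}
\emph{Step 1: independent copies.} Fix $\delta>0$. Let $E_U$ be the event that the
projections of the inputs onto $U$ are regular and
$\min_{\cN_U}(\hat a+b)<-\delta$. On $\cX$ all projections are regular, so it
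suffices to prove $\sum_U\PP(E_U)\to0$. Give each $U$ its own independent copy of
the data. The probability that some $E_U$ occurs in its own copy is at least
$1-\exp(-\sum_U\PP(E_U))$. It therefore suffices to show that this probability
tends to zero.

In the copy for $U$ write $x^j=u_j+z_j$. Condition on the $u_j$ of all copies,
and discard the copies that are not regular. For $\mu\in\cN_U$ abbreviate
\[
m_j=m_{h_\mu}(u_j),\qquad s_j=s_{h_\mu}(u_j),\qquad t_j=(\nu^2+s_j^2)^{1/2}.
\]

\emph{Step 2: admissible dual vectors.} Let $T=\ell^5$. Define
$\mathcal P_{U,\mu}$ as the set of $p\in([-\ell,\ell]\cap d^{-10}\mathbb Z)^n$
such that $|p|^2\le(1+\ell^{-3})n$, $p_j=0$ whenever $s_j>T$, and
\begin{equation}\label{eq:admissible}
\frac1n\sum_jp_j^2\min\{s_{h_\mu-h_{\mu'}}(u_j),2T\}^2
\le\|h_\mu-h_{\mu'}\|_2^2+\ell^{-3}\qquad\text{for all }\mu'\in\cN_U.
\end{equation}
This set contains $0$. Take the pairs $(U,\mu)$ as rows. For
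$p\in\mathcal P_{U,\mu}$ put
\[
\xi=\sum_jp_j\big(r_j(\mu)-m_j\big),\qquad\eta=\sum_jp_jt_je_j-ng(\mu),
\]
with deterministic term $\sum_jp_jm_j+nb(\mu)$. Here $(e_j)$ is a new standard
Gaussian vector for each $U$, while the same $W$ is used for all $U$. Add one row
with a single entry that is identically zero.

\emph{Step 3: comparison.} Within a row, both processes have squared increments
$\sum_j(p_j-p_j')^2t_j^2$. Between different copies, or against the zero row, the
increment of $\xi$ has the same variance as that of the first term of $\eta$. The
second term of $\eta$ can only increase this variance.

Now consider rows $(U,\mu)$ and $(U,\mu')$. Let $\varrho_j$ be the conditional
covariance of $r_j(\mu)$ and $r_j(\mu')$. Then
\[
\E(\xi-\xi')^2-\E(\eta-\eta')^2
=2\sum_jp_jp_j'(t_jt_j'-\varrho_j)-n\|h_\mu-h_{\mu'}\|_2^2.
\]
We have $0\le2(t_jt_j'-\varrho_j)\le s_{h_\mu-h_{\mu'}}(u_j)^2$. If
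$p_jp_j'\ne0$, this standard deviation is at most $2T$. Using
$2|p_jp_j'|\le p_j^2+p_j'^2$ and \eqref{eq:admissible}, we bound the last display
by $n\ell^{-3}$.

By Lemma~\ref{lem:stein}, the left side of (c) is at most $4\ell^2nR^{-1/5}$.
Lemma~\ref{lem:gordon} thus applies with $\Delta=n\ell^{-3}$ and
$\log|\mathcal I|\le Cn\ell^2$. Let $nJ$ and $nJ'$ be the min--max values for
$\xi$ and $\eta$. Removing the conditioning, we obtain
\begin{equation}\label{eq:JJ}
J\le0,\qquad J'\le0,\qquad\E J\ge\E J'-C\ell^{-1/2}.
\end{equation}

\emph{Step 4: a dual vector for the Gaussian problem.} Let
$\chi(s)=\min\{(T-|s|)_+,1\}$. With $t=(\nu^2+s^2)^{1/2}$, define
\[
\psi(m,s,e)=\chi(m)\chi(s)\,\mathbf 1\{|e|\le\ell/2\}\,\frac{m+te}{\sqrt{m^2+t^2}}.
\]
Then $|\psi|\le\ell$ and $\E_e\psi^2\le1$. The three functions
\[
\psi^2,\qquad\psi^2\min\{s',2T\}^2,\qquad(m+te)\psi
\]
are bounded by $C\ell^{12}$, and are $C\ell^{12}$-Lipschitz in $(m,s,s')$.

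Evaluate them at $(\bar m(u_j),\bar s(u_j),\bar s'(u_j),e_j)$, where
$(\bar m,\bar s)$ and $(\bar m',\bar s')$ range over $\mathcal E_U$. Apply
Hoeffding's inequality to the independent pairs $(u_j,e_j)$, with a union bound
over $U$ and $\mathcal E_U^2$. W.h.p.\ all the empirical means are within
$C\ell^{13}/\sqrt K$ of their expectations. Next use Lemma~\ref{lem:cover}, with
$Q$ the average of the empirical and Gaussian measures on $U$. In every regular
copy, the same bound then holds for the arguments
$(m_{h_\mu},s_{h_\mu},s_{h_\mu-h_{\mu'}})$, uniformly in $\mu,\mu'\in\cN_U$. This
bound is smaller than $\ell^{-3}$.

Let $p_j$ be $\psi(m_j,s_j,e_j)$ rounded toward zero. Since
$\E_us_h(u)^2\le\|h\|_2^2$, the first two functions show that
$p\in\mathcal P_{U,\mu}$. For the third, put
$\rho(u)=(\nu^2+m_{h_\mu}(u)^2+s_{h_\mu}(u)^2)^{1/2}$. Then
$\E\rho^2\le\nu^2+\ell^4$, and
\[
\E\big[(m+te)\psi\big]\ge(1-d^{-1})\,\E\big[\rho\,\mathbf 1\{\rho\le T-1\}\big]
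\ge N_U(h_\mu)-C/\ell.
\]
Consequently $n^{-1}\sum_jp_j(m_j+t_je_j)\ge N_U(h_\mu)-C/\ell$ in every row,
w.h.p. By the hypothesis, $J'\to0$ in probability.

\emph{Step 5: conclusion.} Taking $p=0$ gives $J'\ge-C-C\sup|G|/\sqrt d$. Hence
$\E J'\to0$, and \eqref{eq:JJ} shows that $J\to0$ in probability. Divided by $n$,
the maximum for $\xi$ in row $(U,\mu)$ is at most
$(1+\ell^{-3})\hat a(\mu)+b(\mu)$. Since $b$ is bounded, the occurrence of any
$E_U$ forces $J\le-\delta/2$. This proves the claim of Step 1.
\end{proof}

By Jensen's inequality $N_U\le N$, and the gap can be large. The next lemma shows
that $N_U$ still lies above the tangent to $N$ at $\tilde h$. This is all that the
optimality condition \eqref{eq:opt} uses.

\begin{lemma}\label{lem:tangent}
W.h.p., for all $U\in\mathcal U$ and all $h$ with $\|h\|_2\le\ell^2$,
\[
N_U(h)\ge T_{\tilde h}(h)+c_1\,\omega(\|h-\tilde h\|_1)-C/\ell.
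\]
\end{lemma}

\begin{proof}
Put $h^U=\E[h^\circ\,|\,\Pi x]$. Proposition~\ref{prop:spread} and
Lemma~\ref{lem:stable} give
\[
\|h^U-\tilde h\|_2\le C\ell^{-3}+CK_0K^{-1/6}\le C\ell^{-3}.
\]
For each $u$, apply \eqref{eq:bregman} to $h(u+\cdot)$ and $h^U$ as functions of
$z$. The second function does not depend on $u$. Averaging over $u$ and using
Jensen's inequality, we get
$N_U(h)\ge T_{h^U}(h)+c_1\omega(\|h-h^U\|_1)$. Finally,
$|T_{h^U}(h)-T_{\tilde h}(h)|\le CN(h)\|h^U-\tilde h\|_2\le C/\ell$.
\end{proof}

\subsection{The equivalence theorem}

\begin{theorem}[Gaussian equivalence]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $\hat\mu$ be any near-minimizer of the training
problem \eqref{eq:train}, and $\check\mu$ any near-minimizer of the white noise
problem \eqref{eq:white}. The following quantities tend to zero in probability.
\begin{itemize}
\item[(i)] The differences $\widehat L(\hat\mu)-\widetilde L(\check\mu)$,
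$\ \hat a(\hat\mu)-\tilde a(\check\mu)$ and $(\|\hat\mu\|-\|\check\mu\|)/R$.
\item[(ii)] The difference $\Psi(h_{\hat\mu})-\Psi(h_{\check\mu})$, for any
deterministic functional $\Psi$, possibly depending on $d$, such that
$|\Psi(h)-\Psi(h')|\le\|h-h'\|_1$.
\item[(iii)] The $\mathcal W_1$-distance between $N(0,\|h_{\check\mu}\|_2^2)$ and
the law of $F_{\hat\mu}(x)-F_{\mu_*}(x)$ for a new input $x\sim\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction of the teacher.} The odd part of $F_{\mu_*}$ is $\ip vx$
with $|v|\le C$. It equals $F_{\mu_v}$ for a measure $\mu_v$ of norm $2|v|$. Apply
the deterministic part of Lemma~\ref{lem:maurey} to $\mu_*$, and symmetrize the
result. This gives a reduced teacher that satisfies (A3) with a larger $A$. Its
network is within $o(1)$ in $L^2$ of $F_{\mu_*-\mu_v}$.

Pass to this teacher and replace each $\mu$ by $\mu-\mu_v$. Then $h_\mu$ changes
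by one deterministic function of $L^2$ norm $o(1)$, and $P(\mu)$ changes by
$O(1/R)$. So $\hat a$ and $\tilde a$ change by $\op$, uniformly in $\mu$.
Near-minimizers and the three conclusions are preserved. We may thus assume that
the teacher is reduced. By \eqref{eq:growth}, we may also take
$\check\mu=\tilde\mu$.

\emph{Step 2: a rough $L^2$ bound.} We use the following case of
\cite[Theorem 1]{SST}. Suppose that a class of functions satisfies $h^2\le D$,
and that its Rademacher complexity is at most $\mathfrak R$ on every sample of
size $n$. Then, with probability at least $1-1/n$, all its members satisfy
\[
\E h^2\le2\|h\|_n^2+C\mathfrak R^2\log^3n+CD(\log n)/n.
\]
Apply this to $\{F_\pi:\|\pi\|\le2BR\}$, with $\gamma$ conditioned on
$|x|\le2\sqrt d$. Here $D\le Cn$, and $\mathfrak R\le CR\sqrt{d/n}=C$ by the
contraction inequality. By homogeneity, the conditioning changes $\E h^2$ by a
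factor of at most two. With \eqref{eq:apriori}, we conclude that w.h.p.\ every
$\mu$ with $\widehat L(\mu)\le\min\widehat L+1$ has $\|h_\mu\|_2\le C\ell^{3/2}$.
Its approximation from Lemma~\ref{lem:maurey} therefore lies in some $\cN_U$.

\emph{Step 3: growth of the training objective.} Put
\[
\Omega(\mu)=\min\{\omega(|\Psi(h_\mu)-\Psi_d|),1\},\qquad
b(\mu)=\frac{P(\mu)-\Phi_d-a_d^2/2}{a_d}-c_1\Omega(\mu).
\]
Lemma~\ref{lem:tangent}, inequality \eqref{eq:opt} and the concentration in
Lemma~\ref{lem:growth} give the hypothesis of Proposition~\ref{prop:lower}. By
Step 2 and Lemma~\ref{lem:maurey}, its conclusion $\hat a+b\ge-\op$ holds
uniformly on $\{\widehat L\le\min\widehat L+1\}$. Multiplying by $a_d$, we find on
this set
\begin{equation}\label{eq:final}
\widehat L(\mu)\ge\Phi_d+\tfrac12(\hat a(\mu)-a_d)^2+a_dc_1\Omega(\mu)-\op.
\end{equation}
Together with Proposition~\ref{prop:upper}, this gives
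\[
\widehat L(\hat\mu)=\Phi_d+\op,\qquad\hat a(\hat\mu)=a_d+\op,\qquad
\Psi(h_{\hat\mu})=\Psi_d+\op.
\]
The first two relations determine $P(\hat\mu)$. This proves (i) and (ii).

For (iii), let $\Psi(h)$ be the $\mathcal W_1$-distance between the law of $h$ and
$N(0,\tau_d^2-\nu^2)$. By Proposition~\ref{prop:spread} and
Lemma~\ref{lem:stein}, $\Psi(\tilde h)=\op$. Now apply (ii).
\end{proof}

\begin{remark}\label{rem:shift}
Since \eqref{eq:final} is uniform in $\mu$, the conclusions hold simultaneously
for all exact minimizers. No uniqueness is needed. One may also add to the target
any network $F_{\mu_0}$ with $\|\mu_0\|=o(R)$, for instance a fixed finite
network. The substitution $\mu\mapsto\mu-\mu_0$ changes $P$ by $o(1)$, so the
error is still described by the white noise problem for $\mu_*$.
\end{remark}

\begin{remark}\label{rem:limits}
The theorem determines the test error for Lipschitz losses. For the unclipped
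square loss it gives only $\|h_{\hat\mu}\|_2\ge\|\tilde h\|_2-\op$. We have not
excluded additional $L^2$ mass on inputs of vanishing probability. We do not treat
biases, noiseless labels, exact interpolation, or $n\gg d^2$. Nor do we solve the
white noise problem in closed form.
\end{remark}

\section{Consequences for prediction under noisy labels}

\subsection{Estimating the prediction error from the training set}

The fitted vector $\hat y=(F_{\hat\mu}(x^j))_j$ is the same for all exact
minimizers. Indeed, $y-\hat y$ is the projection of $y$ onto $\Lambda$ times the
dual feasible set; see \cite[Section 2]{DBC}. In particular it is a $1$-Lipschitz
function of $y$, and ${\rm df}=\sum_j\partial\hat y^j/\partial y^j$ exists almost
surely. For Gaussian designs, formulas of the following type are proved in
\cite{MM,Bellec}.

\begin{corollary}[Generalized cross-validation]\label{cor:gcv}
Under Assumption~\ref{ass},
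\[
{\rm GCV}:=\frac{n^{-1}|y-\hat y|^2}{(1-{\rm df}/n)^2}=\nu^2+\|\tilde h\|_2^2+\op.
\]
For every minimizer $\hat\mu$, the law of the residual
$y^{\rm new}-F_{\hat\mu}(x^{\rm new})$ at a new sample is within
$\mathcal W_1$-distance $\op$ of $N(0,{\rm GCV})$.
\end{corollary}

\begin{proof}
Let $\widehat\Phi(t)$ be the minimum of \eqref{eq:train} with $\zeta$ replaced by
$t\zeta$. Let $\Phi(t)$ be the minimum of \eqref{eq:white} with $\nu$ replaced by
$t\nu$. For each fixed $t>0$, Theorem~\ref{thm:main} gives
$\widehat\Phi(t)=\Phi(t)+\op$. Put $D=\ip\zeta{y-\hat y}/n$. Using $\hat\mu$ as a
competitor, on $\cX$ we have
\[
\widehat\Phi(t)\le\widehat\Phi(1)+(t-1)D+\nu^2(t-1)^2.
\]
By Cauchy--Schwarz,
$(t^2\nu^2+\|h\|_2^2)^{1/2}\ge(t\nu^2+\ip h{\tilde h})/\tau$. So \eqref{eq:opt}
gives
\[
\Phi(t)\ge\Phi(1)+(t-1)a\nu^2/\tau.
\]
Taking $t=1\pm\delta$ and then $\delta\to0$, we get $D=a\nu^2/\tau+\op$.

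Let $\mathsf J$ be the Jacobian of $y\mapsto y-\hat y$. The second-order Stein
identity \cite{BZ} states that
\[
\E\big(\ip\zeta{y-\hat y}-\nu^2\operatorname{tr}\mathsf J\big)^2
=\nu^2\E|y-\hat y|^2+\nu^4\E\operatorname{tr}(\mathsf J^2).
\]
The right side is at most $Cn$, and $\operatorname{tr}\mathsf J=n-{\rm df}$.
Therefore $1-{\rm df}/n=a/\tau+\op$, which is bounded away from zero w.h.p. Since
$\hat a(\hat\mu)=a+\op$, we obtain ${\rm GCV}=\tau^2+\op$. The last claim follows
from Theorem~\ref{thm:main}(iii).
\end{proof}

\subsection{Overfitting at quadratic sample size}

\begin{corollary}\label{cor:over}
Let $n/d^2\to\alpha\in(0,\infty)$, with inputs and noise as in \emph{(A2)}. Let the
target be $f=F_{\mu_0}$ with $\|\mu_0\|=o(\sqrt d)$. There is an absolute constant
$c_0>0$ such that, for each fixed $\lambda\in(0,\nu/6]$, w.h.p.\ every minimizer
satisfies
\[
\|F_{\hat\mu}-f\|_1\ge c_0\,\nu\min\{\alpha,1/\alpha\}^{1/2}.
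\]
For each fixed $\lambda\ge2\nu$, instead, $\|F_{\hat\mu}-f\|_1=\op$.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:shift} and Theorem~\ref{thm:main}(iii), it suffices to bound
$e=\|\tilde h\|_2$ for $\mu_*=0$. If $\lambda\ge2\nu$, then on $\cG$
\[
\widetilde L(\mu)\ge\nu\,(\nu-2\|\mu\|/R)-\tfrac12\nu^2+P(\mu)\ge\widetilde L(0),
\]
so $e=0$. Now let $\lambda\le\nu/6$ and $\theta=\lambda/a$. The part of
\eqref{eq:opt} that depends on $\mu$ is positively homogeneous. Hence
\begin{equation}\label{eq:hom}
g(\mu)-\ip{F_\mu}{\tilde h}/\tau\le\theta\|\mu\|/R\quad\text{for all }\mu,
\text{ with equality at }\tilde\mu.
\end{equation}

Let $\sigma_k$ be the normalized Hermite coefficients of $\sigma$. They satisfy
$\sigma_1^2=\frac14$, $\sigma_2^2=\frac1{4\pi}$ and $\sum_kk\sigma_k^2=\frac12$.
The field $G$ is a sum of independent fields $G_k$ with covariances
$\sigma_k^2\ip w{w'}^k$. Since
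$(\sum_{k>2}k\sigma_k^2)^{1/2}=(\frac14-\frac1{2\pi})^{1/2}<0.31$, the
Sudakov--Fernique inequality gives $\sup|\sum_{k>2}G_k|\le0.31\sqrt d$ w.h.p.
Polynomials of degree at most two form a space of dimension
$(\frac12+o(1))d^2$. Therefore, w.h.p.,
\begin{equation}\label{eq:split}
g(\tilde\mu)\le0.31\,\|\tilde\mu\|/R+e/\sqrt\alpha.
\end{equation}

The field $G_2$ is the quadratic form of a GOE matrix with spectral edge
$\sqrt{d/(2\pi)}>0.398\sqrt d$. By the semicircle law, there is an absolute
$\beta>0$ such that w.h.p.\ at least $\beta d$ eigenvalues exceed $0.39\sqrt d$,
and at least $\beta d$ lie below $-0.39\sqrt d$. Let $\mu_1$ be half the
difference of the uniform probability measures on the unit spheres of these two
spectral subspaces. Then $\|\mu_1\|=1$, $\gamma(F_{\mu_1})=0$, and
$\|F_{\mu_1}\|_2\le(\beta d)^{-1/2}$ by the Poincar\'e inequality. The other $G_k$
are independent of $\mu_1$, so $W(F_{\mu_1})\ge0.38\sqrt d$ w.h.p. Testing
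\eqref{eq:hom} at $\mu_1$ gives
\[
\theta\ge0.38-2\sqrt{\alpha/\beta}\;e/\tau.
\]

If $\theta<0.35$, this yields $e\ge0.015\,\nu\sqrt{\beta/\alpha}$. Otherwise
$a=\lambda/\theta\le\tau/2$. Then $g(\tilde\mu)=\tau-a\ge\tau/2$, and so
$\|\tilde\mu\|/R\ge\tau/4$ on $\cG$. Equality in \eqref{eq:hom} gives
$g(\tilde\mu)\ge0.35\,\|\tilde\mu\|/R$. With \eqref{eq:split}, we conclude that
$e\ge0.01\,\nu\sqrt\alpha$.
\end{proof}

\end{document}
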